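# How Much Spectral Control Can Entry-Wise Clipping Give?

Claude

*Autonomous unpublished manuscript*

## Abstract

Entry-wise clipping is a cheap way to remove heavy-tailed noise from a gradient matrix. Song et al. [1] justify it by a Bayes calculation for one entry, combined with a first-order bound on the top singular value. We determine how well it controls the operator-norm error, compared with **all** estimators. Under their Gaussian prior, the entry-wise posterior mean is asymptotically optimal, including the constant. We then remove the prior. For arbitrary gradients with bounded entries, and every contaminated noise density in their class, some entry-wise map is within a factor 9 of minimax in large dimension. For $n\times n$ matrices with an $\alpha$-fraction of Cauchy noise of scale $\gamma$, the best entry-wise error is asymptotic to $\frac{4\gamma}{\pi}\sqrt{\alpha n\log\log n}$. We construct maps attaining it and show that no estimator gains more than a factor 2. Optimally tuned smooth shrinkage has error of order $n^{2/3}$. A closed-form map also improves the complexity bound of [1] for pre-clipped Muon by a factor $\sqrt n/(\log n)^{3/2}$.

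## 1 Introduction

Matrix optimizers such as Muon [2] act on the singular values and singular vectors of a stochastic gradient $Y=G+E\in\mathbb R^{m\times n}$. When the entries of $E$ are heavy-tailed, a few outliers can dominate both. Applying a scalar map $\varphi$ to each entry takes only $mn$ evaluations, but ignores the matrix structure.

Song, Bai, Zhang, Bullins and Gleich [1] argue that such maps nevertheless control the spectrum. Their main theorem [1, Thm. 4.1] assumes i.i.d. Gaussian entries for $G$. It describes the tail of the scalar posterior mean and selects the surrogate $\beta ye^{-|y|/\tau}$, called *smooth shrinkage*, through three axioms. Its spectral guarantee [1, Prop. 3.5] bounds the mean squared error of $\sigma_1$ by the summed entry-wise error, which has order $mn$. That bound is first-order and requires the error matrix to be smaller than a quarter of the spectral gap. It gives no comparison with other estimators, so the following question remains.

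> *What is the smallest spectral error of an entry-wise map, and how much better can an unrestricted estimator do?*

We measure error in operator norm. By Weyl's inequality this controls every singular value, with no gap condition.

**Contributions.** Table 1 summarizes the estimation results.

*Exact Bayes optimality.* For any i.i.d. prior with finite moments and any noise density, the entry-wise posterior mean minimizes the asymptotic operator-norm risk among all estimators (Thm. 3.1). Its squared error has order $m+n$.

*Optimality without a prior.* The Gaussian prior is a stated limitation of [1]. We replace it by $\|G\|_\infty\le B$, with no assumption on rank or singular vectors. Entry-wise maps remain minimax up to a universal constant (Thm. 4.1).

*The optimal map.* For Cauchy and other infinite-variance Student contamination, we find the exact asymptotic risk of the best entry-wise map and give a construction (Thm. 5.1). Smooth shrinkage loses a power of the dimension (Prop. 5.2).

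*Convergence.* A rational map that needs only upper bounds on the noise scales is optimal up to logarithms. It improves the pre-clipping theorems of [1] under their own assumptions (Thm. 6.2).

**Table 1.** Root-mean-square error for large $n\times n$ matrices under Cauchy contamination. Here $v_\star$ is the scalar Bayes mean squared error.

| Result | Signal | Error measured | Size | Lower bound |
|---|---|---|---|---|
| [1, Thm. 4.1] | Gaussian prior, gap condition | $\sigma_1$, to first order | $O(n)$ | none |
| Thm. 3.1 | i.i.d. prior | operator norm | $2\sqrt{v_\star n}$ | exact, for all estimators |
| Thm. 5.1 | any bounded entries | operator norm | $\frac{4\gamma}{\pi}\sqrt{\alpha n\log\log n}$ | exact for entry-wise maps, within 2 for all estimators |
| Prop. 5.2 (smooth shrinkage) | any bounded entries | operator norm | $\Theta(n^{2/3})$ | for every gain and threshold |

**Organization.** Sec. 2 fixes the model. Secs. 3 and 4 treat random and worst-case signals. Sec. 5 finds the optimal map, and Sec. 6 turns to optimization. Related work and limitations are in Apps. A and B, and proofs are in Apps. C–G.

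## 2 Preliminaries

**Notation.** We take $2\le m\le n$, transposing if necessary. Limits as $m\to\infty$ allow any $n=n(m)\ge m$. The operator, Frobenius, nuclear and entry-wise maximum norms are $\|\cdot\|_{\rm op}$, $\|\cdot\|_F$, $\|\cdot\|_*$ and $\|\cdot\|_\infty$. For a random matrix $A$, put
$$\mathcal E(A):=(\mathbb E\|A\|_{\rm op}^2)^{1/2}.$$
We write $\operatorname{osc}\varphi=\sup\varphi-\inf\varphi$ and $\chi_\xi(t)=\mathbb Ee^{it\xi}$. Constants $c,C>0$ may depend on fixed parameters, but never on $m$ or $n$.

### 2.1 Noise Models

We observe $Y=G+E$. Unless stated otherwise, the entries of $E$ are independent copies of a variable $\xi$ with density $p$. Let $\phi_\sigma$ be the $\mathcal N(0,\sigma^2)$ density.

**Definition 2.1 (Regular heavy tails).** A density $p$ is *regular* if it is positive, continuously differentiable, and satisfies $|p'(y)|\le a_0\,p(y)/(1+|y|)$ for some $a_0$.

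Every mixture $(1-\alpha)\phi_\sigma+\alpha h$ in [1, Thm. 4.1] with $\alpha,\sigma>0$ is regular. Indeed, the score condition there makes $h$ regular. Hence $h(y)\ge h(0)(1+|y|)^{-a_0}$, which dominates a multiple of $(1+|y|)|\phi_\sigma'(y)|$.

**Definition 2.2 (Student contamination).** For $\alpha\in(0,1]$, $\sigma,\gamma>0$ and $\nu\in(0,2]$, let
$$p=(1-\alpha)\phi_\sigma+\alpha h,\qquad h(y)\propto(\gamma^2+y^2)^{-(\nu+1)/2}.$$
The case $\nu=1$ is *Cauchy contamination*.

### 2.2 Spectral Risk

Fix $B>0$. The worst-case risk of an estimator is
$$R(\widehat G):=\sup_{\|G\|_\infty\le B}\mathcal E(\widehat G(Y)-G).$$
Let $R_{\rm all}$ be its infimum over all estimators. Let $R_{\rm ew}$ be its infimum over entry-wise estimators $\varphi(Y)$, where $\varphi:\mathbb R\to\mathbb R$ may depend on $p,B,m,n$. The mean, worst bias and worst variance of $\varphi$ are
$$u_\varphi(g):=\mathbb E\varphi(g+\xi),\qquad b(\varphi):=\sup_{|g|\le B}|u_\varphi(g)-g|,\qquad v(\varphi):=\sup_{|g|\le B}\operatorname{Var}\varphi(g+\xi).$$

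**Lemma 2.3 (From entries to the spectrum).** Let $\varepsilon>0$. If $W$ has independent centered entries with variance at most $v$ and magnitude at most $K$, then
$$\mathcal E(W)\le(1+\varepsilon)\sqrt v\,(\sqrt m+\sqrt n)+C_\varepsilon K\sqrt{\log n},\tag{1}$$
where $C_\varepsilon$ depends only on $\varepsilon$. For every scalar map of finite risk,
$$R(\varphi)\le b(\varphi)\sqrt{mn}+(1+\varepsilon)\sqrt{v(\varphi)}\,(\sqrt m+\sqrt n)+C_\varepsilon\operatorname{osc}(\varphi)\sqrt{\log n},\tag{2}$$
$$R(\varphi)^2\ge\max\{n\,v(\varphi),\ mn\,b(\varphi)^2\}.\tag{3}$$

Bias is therefore $\sqrt m$ times more expensive than standard deviation, because biases can align into a rank-one matrix. Entry-wise mean squared error weights the two equally, so it is the wrong design criterion for worst-case signals.

## 3 The Posterior Mean Is Spectrally Optimal

We begin in the setting of [1, Thm. 4.1], allowing more general priors and noise.

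**Theorem 3.1 (Exact Bayes risk).** Let the entries of $G$ be i.i.d. copies of a variable $x$ with all moments finite, independent of $E$. Let $p$ be arbitrary. Put $y=x+\xi$, $\varphi^\star(y)=\mathbb E[x\mid y]$ and $v_\star=\mathbb E(x-\varphi^\star(y))^2$. As $m\to\infty$, both
$$\mathcal E(\varphi^\star(Y)-G)\qquad\text{and}\qquad\inf_{\widehat G}\mathcal E(\widehat G(Y)-G)$$
equal $(\sqrt{v_\star}+o(1))(\sqrt m+\sqrt n)$. The infimum is over all estimators.

The upper bound is the classical norm estimate for a matrix with i.i.d. entries. The content of the theorem is the lower bound. Operator-norm loss is not a sum over entries, and the posterior need not be symmetric about its mean. Even so, no use of the matrix structure improves the leading constant. The proof is in App. D.

## 4 Entry-Wise Maps Are Minimax Without a Prior

An i.i.d. prior excludes the low-rank and aligned signals for which spectral methods are designed. The next theorem allows all such signals with bounded entries.

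**Theorem 4.1 (Minimax optimality).**

(i) If $p$ is regular, there is $n_0=n_0(p,B)$ such that, for all $n\ge n_0$ and $2\le m\le n$,
$$R_{\rm all}\le R_{\rm ew}\le9R_{\rm all}.$$

(ii) For every density $p$, with a universal constant $C_0$,
$$R_{\rm ew}\le C_0\Big(1+\sqrt{\tfrac{m\log n}{n}}\Big)R_{\rm all}+C_0B\sqrt{\log n}.$$

(iii) For every density $p$, with no moment or symmetry condition, $R_{\rm ew}\le C(p,B)\sqrt n\,\log m$.

The main step converts the performance of an arbitrary matrix estimator into bias and variance bounds for a single scalar map.

**Lemma 4.2 (Extracting a scalar map).** Let $\rho=R_{\rm all}/\sqrt n$ and $\delta\in(0,1)$. For every density $p$, there is a map $\varphi$ with
$$(1-\delta)\,v(\varphi)+\frac{\delta^2m}{4\pi^2}\,b(\varphi)^2\le\rho^2,\qquad\operatorname{osc}\varphi\le2K,\tag{4}$$
where $K=B+\rho\sqrt m/\pi$. If $p$ is regular, one may instead take $K=B+C\rho\,m^{1/2-\theta}$, with $\theta=1/(a_0+3)$.

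The proof, in App. E, follows the strategy of dualizing a statistical lower bound [3, 4]. We dualize a van Trees inequality so that the coefficient of $v(\varphi)$ can approach 1. This yields the sharp constants below.

## 5 Deconvolved Clipping: The Optimal Entry-Wise Map

To keep the bias small, we first convert the noise, in expectation, into a symmetric variable $\zeta$ with very light tails. We then clip.

Fix $\varepsilon>0$. Choose a smooth odd function $U$ with $|U(x)|\le|x|$, equal to $x$ on $[-1,1]$ and supported in $[-1-\varepsilon,1+\varepsilon]$. Write $\widehat U(s)=\int U(x)e^{-isx}dx$. *Deconvolved clipping* at level $T$ is
$$\varphi_T(y):=\frac T{2\pi}\int\widehat U(s)\,\frac{\chi_\zeta(s/T)}{\chi_\xi(s/T)}\,e^{isy/T}\,ds.\tag{5}$$
The ratio is set to zero where its numerator vanishes. If it is bounded, $\varphi_T$ is real and bounded, and Fourier inversion gives
$$u_{\varphi_T}(g)=\mathbb E\big[TU((g+\zeta)/T)\big].$$
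This mean vanishes at $g=0$ and has derivative $\mathbb EU'((g+\zeta)/T)$. Thus, for $T\ge B$,
$$b(\varphi_T)\le B(1+\|U'\|_\infty)\,\mathbb P(|\zeta|>T-B).\tag{6}$$

**Theorem 5.1 (Sharp spectral risk).** Under Student contamination, put
$$M(T):=\mathbb E[\xi^2\mathbf 1\{|\xi|\le T\}],\qquad V_m:=M\Big(\frac{2\gamma}\pi\log\log m\Big).$$
The following hold as $m\to\infty$.

(i) **Best entry-wise risk.** $R_{\rm ew}=(1+o(1))\sqrt{V_m}\,(\sqrt m+\sqrt n)$.

(ii) **All estimators.** $R_{\rm all}\ge(1-o(1))\sqrt{nV_m}$. Consequently,
$$R_{\rm ew}\le\big(1+\sqrt{m/n}+o(1)\big)R_{\rm all}.$$

(iii) **Construction.** Let $\kappa=\pi/(2\gamma(1+\varepsilon))$, let $\zeta$ have density proportional to $e^{-\cosh(\kappa x)}$, and set $T=B+\kappa^{-1}\log(2\log m)$. Then
$$R(\varphi_T)\le\big((1+\varepsilon)^{2-\nu}+o(1)\big)\sqrt{V_m}\,(\sqrt m+\sqrt n).$$

In particular, entry-wise maps attain the exact minimax constant when $m=o(n)$. For Cauchy contamination, $M(T)\sim2\alpha\gamma T/\pi$, so
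$$R_{\rm ew}\sim\frac{2\gamma}\pi\sqrt{\alpha\log\log m}\;(\sqrt m+\sqrt n).$$
Neither $B$ nor $\sigma$ enters the leading term. By part (ii), no estimator attains the $O(\sqrt n)$ error available under Gaussian noise.

We can now assess the surrogate of [1]. Write $S_\tau(y)=ye^{-|y|/\tau}$.

**Proposition 5.2 (Risk of smooth shrinkage).** Under Cauchy contamination,
$$c\,m^{1/6}\sqrt n\le\inf_{\beta\in\mathbb R,\ \tau>0}R(\beta S_\tau)\le C\,m^{1/6}\sqrt n.$$

The loss comes from the term $-y|y|/\tau$ in the expansion of $S_\tau$ at zero, which no gain $\beta$ can cancel. Both results are proved in App. F.

## 6 Convergence Analysis

### 6.1 A Closed-Form Map

Formula (5) uses the noise law. For Cauchy contamination there is a rational alternative that needs only upper bounds $\sigma,\gamma$ on the scales. For an integer $N\ge1$, define
$$\psi_N(y):=y\Big[1-\operatorname{Re}\Big(\frac y{y+iT_N}\Big)^{N}\Big],\qquad T_N:=e\big(2B+\gamma+\sigma\sqrt{2N}\big).\tag{7}$$

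**Lemma 6.1 (Bias and variance).** Let $\xi_0\sim(1-\alpha)\mathcal N(0,\sigma_0^2)+\alpha\,\mathrm{Cauchy}(0,\gamma_0)$, with $\alpha\in[0,1]$, $\sigma_0\le\sigma$ and $\gamma_0\le\gamma$. Then $|\psi_N|\le NT_N$ and, for $|g|\le B$,
$$|\mathbb E\psi_N(g+\xi_0)-g|\le3(N+1)e^{-N}|g|,$$
$$\operatorname{Var}\psi_N(g+\xi_0)\le v_N:=36(1-\alpha)\sigma^2+16\alpha\gamma NT_N.$$

Take $N=\lceil\log m\rceil$ and apply (1) to the centered entries. This gives
$$R(\psi_N)\le C\sqrt n\,(\log m)^{3/4},$$
even if each entry has its own unknown parameters $\alpha,\sigma_0,\gamma_0$.

### 6.2 Pre-Clipped Muon

We use the assumptions of [1, Sec. 5]:

- $F$ is $L$-smooth in Frobenius norm, and $\Delta=F(X_0)-\inf F<\infty$.
- The gradients $G_k=\nabla F(X_k)$ satisfy $\|G_k\|_\infty\le B$.
- The noise matrices $\Xi_k^{(\ell)}$ are fresh independent samples. Their entries have laws as in Lemma 6.1, with scales that may vary with $k$.

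With batch size $n_b$, the update is
$$\bar G_k=\frac1{n_b}\sum_{\ell=1}^{n_b}\psi_N(G_k+\Xi_k^{(\ell)}),\qquad X_{k+1}=X_k-\eta\operatorname{msign}(\bar G_k).$$
Here $\operatorname{msign}$ replaces the nonzero singular values by 1.

**Theorem 6.2 (Pre-clipping with the rational map).** Let $N$ be the least positive integer with $12(N+1)e^{-N}\sqrt m\le1$. Running $K$ steps with $\eta=\sqrt{2\Delta/(LmK)}$ gives
$$\frac1K\sum_{k<K}\mathbb E\|G_k\|_*\le2\sqrt{\frac{2Lm\Delta}K}+4m\sqrt{\frac{nv_N}{n_b}}.$$

For fixed $B,\sigma,\gamma$ and $\alpha>0$, we have $v_N=O((\log m)^{3/2})$. Reaching a small accuracy $\epsilon$ therefore takes
$$O\big(L\Delta\,nm^3(\log m)^{3/2}\epsilon^{-4}\big)$$
samples. The variance constants in [1, Thms. 5.6 and 5.7] have order at least $\sqrt m$, so those bounds have order at least $L\Delta\,nm^{7/2}\epsilon^{-4}$. The proofs for this section are in App. G.

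# Appendix

## A Related Work

**Matrix denoising.** Entry-wise score transformations improve spectral methods for low-rank, delocalized signals [6]. Montanari, Ruan and Yan [5] study operator-norm estimation in that setting, where Fisher information governs the error. Our signals have unrestricted rank and entries of constant size, so the map cannot be linearized at zero. Thm. 5.1 shows that finite Fisher information then fails to ensure $O(\sqrt n)$ error. Recent work on high-rank signals [7, 8] alternates entry-wise and spectral steps. The analysis in [8] concerns Frobenius loss, rotationally invariant priors and noise with more than two moments.

**Functional estimation.** Donoho and Liu [9] related minimax rates for linear functionals to moduli of continuity. Juditsky and Nemirovski [4] and Polyanskiy and Wu [3] developed the convex-duality approach. The latter show that averages of a scalar map are rate-optimal for separable functionals, and evaluate rates by complex analysis. Their work is the closest antecedent of Lemma 4.2 and App. F.2. We add a sharp variance coefficient, control of the map's range, and the reduction from operator-norm loss. Our information inequality is a variant of van Trees' inequality [10] for a random sum; see also [11].

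**Deconvolution.** Formula (5) uses a deconvolution kernel [12, 13]. The choice of a doubly exponential target law produces the iterated logarithm. The Poisson-integral view of Cauchy expectations, used for (7), is classical [14].

**Optimization under symmetric noise.** Nonlinear SGD [15] and median-based methods [16] also converge without noise moments. Thm. 6.2 concerns the particular update of [1], which transforms each sample before averaging.

## B Limitations

The maps in Thms. 3.1, 4.1 and 5.1 use the noise law, and all spectral bounds require independent entries. Optimality refers to operator-norm loss, not to estimation of the single number $\sigma_1(G)$. When $m\asymp n$, we determine the constant in $R_{\rm all}$ only within a factor $1+\sqrt{m/n}$. Iterated-logarithm asymptotics set in slowly, and we make no empirical claim about training. We do not claim that Thm. 6.2 is optimal among all optimization algorithms.

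## C Proofs for Section 2

**Proof of Lemma 2.3.** For independent centered entries and any integer $k\ge1$, [17, Thm. 4.9] gives, with a universal $C$,
$$
\begin{aligned}
(\mathbb E\operatorname{tr}(WW^T)^k)^{\frac1{2k}}\le{}&\Big[\sum_i\Big(\sum_j\mathbb EW_{ij}^2\Big)^k\Big]^{\frac1{2k}}+\Big[\sum_j\Big(\sum_i\mathbb EW_{ij}^2\Big)^k\Big]^{\frac1{2k}}\\
&+C\sqrt k\,\Big[\sum_{i,j}\|W_{ij}\|_{L^\infty}^{2k}\Big]^{\frac1{2k}}.
\end{aligned}
$$
Thus $\mathcal E(W)\le n^{1/(2k)}\sqrt v(\sqrt m+\sqrt n)+C\sqrt k\,n^{1/k}K$. Choosing $k=\lceil\log n/(2\log(1+\varepsilon))\rceil$ proves (1).

For (2), apply (1) to $\varphi(Y)-\mathbb E\varphi(Y)$ and bound the bias matrix in Frobenius norm.

For (3), use the inequality
$$\|A\|_{\rm op}^2\ge\frac1m\sum_j\Big(\sum_iA_{ij}\Big)^2.\tag{8}$$
Take $A=\varphi(Y)-G$, with every entry of $G$ equal to $g$. The right side then has expectation $n\operatorname{Var}\varphi(g+\xi)+mn(u_\varphi(g)-g)^2$. ∎

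**The Marchenko–Pastur theorem.** We also use two standard facts [18, Ch. 3]. Suppose $m/n\to c\in(0,1]$ and $W$ has i.i.d. centered entries of variance 1.

- **(MP1)** If the entry law is fixed and has all moments, then $\operatorname{tr}(WW^T)^k/(mn^k)$ converges in $L^2$ to the $k$th moment $\mu_k(c)$ of the Marchenko–Pastur law. The right endpoint of that law's support is $(1+\sqrt c)^2$.
- **(MP2)** If the entry law varies with $m$ and the entries are bounded by $o(\sqrt n)$, the empirical spectral distribution of $WW^T/n$ converges in probability to the same law.

## D Proofs for Section 3

**Proof of Theorem 3.1.** Put $W=G-\varphi^\star(Y)$. Its entries are i.i.d. and centered, with variance $v_\star$ and all moments finite. We may assume $v_\star>0$.

**Upper bound.** Truncate the entries at $n^{1/4}$, recenter them, and apply (1). The remainder has expected squared Frobenius norm at most
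$$mn\,\mathbb E[W_{11}^2\mathbf 1\{|W_{11}|>n^{1/4}\}]\le\mathbb EW_{11}^{10}.$$
Since $\varepsilon$ is arbitrary, $\mathcal E(W)\le(\sqrt{v_\star}+o(1))(\sqrt m+\sqrt n)$.

**Reduction for the lower bound.** Passing to subsequences, assume $m/n\to c\in[0,1]$. Every estimator satisfies
$$\mathcal E(\widehat G-G)^2\ge m^{-1}\mathbb E\|\widehat G-G\|_F^2\ge nv_\star,$$
which settles $c=0$.

Let $c>0$ and write $G-\widehat G=W-A$, where $A$ is a function of $Y$. By comparison with $A=0$, it suffices to treat estimators with $\mathcal E(W-A)\le\mathcal E(W)$. These satisfy $\mathbb E\|A\|_F^2\le Cn^2$.

**A test matrix nearly orthogonal to the data.** Fix $k\ge1$ and set $P(W)=(WW^T)^{k-1}W$. Let $W'$ be a conditionally independent copy of $W$ given $Y$. The posterior is a product measure, so the pairs $(W_{ij},W_{ij}')$ are i.i.d. They satisfy $\mathbb EW_{ij}W_{ij}'=0$. Moreover,
$$\mathbb E\big\|\mathbb E[P(W)\mid Y]\big\|_F^2=\mathbb E\operatorname{tr}\big(P(W)P(W')^T\big).$$

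Expand the trace over closed walks of length $4k-2$ in the complete bipartite graph. Exactly $2k-1$ steps carry an entry of $W$, and the others carry entries of $W'$. A walk contributes zero if some edge is used once. If every edge is used exactly twice, then some edge carries one factor of each type, because $2k-1$ is odd. Such a walk also contributes zero.

Each remaining walk has at most $2k-2$ distinct edges, and hence at most $2k-1$ vertices. The sum is therefore $O(n^{2k-1})$. Conditioning on $Y$ and applying Cauchy–Schwarz gives
$$|\mathbb E\langle A,P(W)\rangle|=O(n^{k+1/2})=o(mn^k).$$

**Norm duality.** Let $Z=\operatorname{tr}(WW^T)^k/(mn^k)$. Then $\langle W,P(W)\rangle=mn^kZ$, and Hölder's inequality gives $\|P(W)\|_*\le mn^{k-1/2}Z^{1-1/(2k)}$. Take expectations in
$$\langle W-A,P(W)\rangle\le\|W-A\|_{\rm op}\|P(W)\|_*.$$
Cauchy–Schwarz and Jensen's inequality yield
$$\mathbb EZ-o(1)\le\frac{\mathcal E(W-A)}{\sqrt n}\,(\mathbb EZ^2)^{\frac12-\frac1{4k}}.$$
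By (MP1),
$$\liminf\frac{\mathcal E(W-A)}{\sqrt n}\ge\sqrt{v_\star}\,\mu_k(c)^{1/(2k)}.$$
As $k\to\infty$, the right side tends to $\sqrt{v_\star}(1+\sqrt c)$. ∎

## E Proofs for Section 4

### E.1 Proof of Lemma 4.2

Put $\lambda=\delta^2m/(4\pi^2)$ and $d_\varphi(g)=u_\varphi(g)-g$. Let $\mu$ range over finitely supported probability measures on $[-B,B]$. Let $w$ range over finitely supported signed measures on $[-B,B]$ of total mass zero, and write $\|w\|=\sum_g|w(\{g\})|$. Define
$$\Psi(\varphi;\mu,w)=(1-\delta)\int\mathbb E(\varphi(g+\xi)-g)^2\,d\mu(g)+2\int d_\varphi\,dw-\frac{\|w\|^2}\lambda.$$
We first construct, for each $(\mu,w)$, a map with $\|\varphi\|_\infty\le K$ and $\Psi\le\rho^2$. A minimax theorem then gives one map for all $(\mu,w)$.

**A path of priors.** Write $w=s\omega$, where $s\ge0$, $\|\omega\|=1$ and $\omega$ has mass zero. For $|t|\le\delta/2$, define the probability measure
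$$\mu_t=(1-\delta)\mu+\delta|\omega|+t\omega.$$
Let $\mathbb E_t$ refer to $g\sim\mu_t$ and $y=g+\xi$. Put
$$p_t=\mu_t*p,\qquad\varphi_t(y)=\mathbb E_t[g\mid y],\qquad f_t=\frac{\omega*p}{p_t}.$$
The set $\{p_t>0\}$ does not depend on $t$, and we set $\varphi_t=f_t=0$ outside it. Then $|\varphi_t|\le B$, $|f_t|\le2/\delta$ and $\mathbb E_tf_t=0$.

Give $t$ the density $\Lambda(t)=\frac2\delta\cos^2(\pi t/\delta)$ on $[-\delta/2,\delta/2]$. It vanishes at the endpoints and satisfies $\int(\Lambda')^2/\Lambda=m/\lambda$. Define
$$J=\int\Lambda\,\mathbb E_t(g-\varphi_t(y))^2\,dt,\qquad I=\int\Lambda\,\mathbb E_tf_t^2\,dt,$$
$$D=\int\Lambda\,\mathbb E_t[gf_t(y)]\,dt-\int g\,d\omega.$$

**An information inequality for one column.** Draw $t\sim\Lambda$, then draw $g_1,\dots,g_m$ independently from $\mu_t$. Observe $\mathbf y=(g_i+\xi_i)_{i\le m}$ and put $Q=\sum_ig_i$. Generate the columns of $G$ independently in this way. By (8), comparing the Bayes risk with the minimax risk gives
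$$m\rho^2\ge\mathbb E(Q-\mathbb E[Q\mid\mathbf y])^2=mJ+\mathbb EH^2,$$
where $H=\mathbb E[Q\mid\mathbf y,t]-\mathbb E[Q\mid\mathbf y]$.

Consider the score $\mathcal S=\Lambda'(t)/\Lambda(t)+\sum_if_t(y_i)$. Integrating $\partial_t[\Lambda(t)\prod_ip_t(y_i)]$ over $t$ shows that $\mathbb E[\mathcal S\mid\mathbf y]=0$. Conditional independence gives $\mathbb E\mathcal S^2=m(I+1/\lambda)$. Since $\mathcal S$ is a function of $(\mathbf y,t)$,
$$\mathbb E[H\mathcal S]=\mathbb E[Q\mathcal S]=m\int\Lambda'\,\mathbb E_tg\,dt+m\int\Lambda\,\mathbb E_t[gf_t(y)]\,dt=mD.$$
The last step is integration by parts. Cauchy–Schwarz now yields
$$J+\frac{D^2}{I+1/\lambda}\le\rho^2.\tag{9}$$

**A map for the pair $(\mu,w)$.** Set
$$a=\frac D{I+1/\lambda},\qquad\varphi=\int\Lambda(t)(\varphi_t-af_t)\,dt.$$
We have $\mu_t\ge(1-\delta)\mu$, and $g-\varphi_t(y)$ is orthogonal to $f_t(y)$ under $\mathbb E_t$. By Jensen's inequality, the first term of $\Psi$ is at most $J+a^2I$. Also,
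$$\int d_\varphi\,d\omega=\int\Lambda\,\mathbb E_t[(\varphi_t-af_t)f_t]\,dt-\int g\,d\omega=D-aI=\frac a\lambda.$$
Consequently, by (9),
$$\Psi\le J+a^2I+\frac{2sa-s^2}\lambda\le J+a^2\Big(I+\frac1\lambda\Big)\le\rho^2.$$

**The size of the map.** Inequality (9) gives $|a|\le\rho(I+1/\lambda)^{-1/2}$. Thus
$$\|\varphi\|_\infty\le B+2\rho\sqrt\lambda/\delta=B+\rho\sqrt m/\pi.$$

Now suppose $p$ is regular. For $|g|\le B$, the ratio $p(y-g)/p(y)$ lies in $[e^{-a_0B},e^{a_0B}]$ and differs from 1 by at most $C/(1+|y|)$. Since $\omega$ has mass zero,
$$|f_t(y)|\le\frac C{1+|y|},\qquad|f_t'(y)|\le C,\qquad p_t(y)\ge c(1+|y|)^{-a_0}.$$
These constants depend only on $p$ and $B$.

Let $z=\|f_t\|_\infty>0$, attained at $y_0$. Then $1+|y_0|\le C/z$. On an interval of length $cz$ around $y_0$, we have $|f_t|\ge z/2$ and $p_t\ge cz^{a_0}$. Hence $\mathbb E_tf_t^2\ge cz^{a_0+3}$, or equivalently $\|f_t\|_\infty\le C(\mathbb E_tf_t^2)^\theta$. By Jensen's inequality and $\theta<1/2$,
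$$\|\varphi\|_\infty\le B+C\rho\,I^\theta(I+1/\lambda)^{-1/2}\le B+C\rho\,m^{1/2-\theta}.$$

**Exchanging the order.** Fan's theorem [19, Thm. 2] permits the exchange of minimum and supremum for a real function that is convex and lower semicontinuous on a compact convex set in its first argument, and concave on a convex set in its second.

The ball $\{\|\varphi\|_\infty\le K\}$ is weak-* compact in $L^\infty(\mathbb R)$. Each $d_\varphi(g)$ is affine and weak-* continuous in $\varphi$. The identity
$$\mathbb E(\varphi(g+\xi)-g)^2=\sup_{q\in L^\infty}\int\big(2q(y)(\varphi(y)-g)-q(y)^2\big)p(y-g)\,dy$$
shows that the quadratic term is convex and weak-* lower semicontinuous. Finally, $\Psi$ is concave in $(\mu,w)$.

Therefore a single $\varphi$ in the ball satisfies
$$\rho^2\ge\sup_{\mu,w}\Psi=(1-\delta)\sup_{|g|\le B}\mathbb E(\varphi(g+\xi)-g)^2+\lambda\Big(\tfrac12\operatorname{osc}_{[-B,B]}d_\varphi\Big)^2.$$
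Subtract from $\varphi$ the midpoint of the range of $d_\varphi$. This preserves its variance and oscillation, and proves (4). ∎

### E.2 Proof of Theorem 4.1

**Parts (i) and (ii).** Apply Lemma 4.2 with $\delta=5/6$. By Cauchy–Schwarz,
$$2\sqrt{v(\varphi)}+\sqrt m\,b(\varphi)\le\rho\sqrt{24+144\pi^2/25}<8.995\,\rho.$$
Substituting into (2) gives
$$R_{\rm ew}\le8.995(1+\varepsilon)R_{\rm all}+2C_\varepsilon K\sqrt{\log n}.$$
The general value of $K$ proves (ii).

For regular $p$, give $G$ independent entries uniform on $\{-B,B\}$. Since $\|A\|_{\rm op}^2\ge\|A\|_F^2/m$, the number $\rho^2$ is at least the scalar Bayes mean squared error. That error is positive because $p>0$. The regular value of $K$ then gives $K\sqrt{\log n}=o(\rho\sqrt n)$, uniformly in $m\le n$. A small fixed $\varepsilon$ proves (i).

**Part (iii).** Choose $t_0>0$ with $|\chi_\xi|\ge1/2$ on $[-t_0,t_0]$, and let $N=\lceil\log m\rceil$. Let $Z$ have density proportional to $(\sin x/x)^{2N}$, and put $\zeta=2NZ/t_0$. Then $\chi_\zeta$ is supported in $[-t_0,t_0]$, so the ratio in (5) is bounded by 2. Hence $\|\varphi_T\|_\infty\le CT$.

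The normalizing integral for $Z$ is at least $2(\sin1)^{2N}$, so
$$\mathbb P(|Z|>3)\le3(3\sin1)^{-2N}\le3/m.$$
For $T=B+6N/t_0$, inequality (6) gives $b(\varphi_T)\le C/m$. Both $\sqrt{v(\varphi_T)}$ and $\operatorname{osc}\varphi_T$ are $O(\log m)$. Now apply (2). ∎

## F Proofs for Section 5

Under Definition 2.2, $p$ is even and $p(y)\sim c|y|^{-1-\nu}$. Thus, as $T\to\infty$ with $s>0$ fixed,
$$M(T)\to\infty,\qquad\frac{M(sT)}{M(T)}\to s^{2-\nu},\qquad\mathbb E\min(\xi^2,T^2)\le CM(T).\tag{10}$$

### F.1 Proof of Theorem 5.1(iii)

**The Fourier multiplier is bounded.** The density $h$ is a mixture of $\mathcal N(0,\gamma^2/(2s))$ over $s\sim\mathrm{Gamma}(\nu/2,1)$. Therefore
$$\chi_\xi(t)\ge\frac\alpha{\Gamma(\nu/2)}\int_0^\infty s^{\nu/2-1}e^{-s-\gamma^2t^2/(4s)}ds\ge\frac{c\,e^{-\gamma|t|}}{1+|t|}.$$
For the second inequality, restrict to $s-\gamma|t|/2\in[1,2]$.

Choose $a\in(\gamma,\pi/(2\kappa))$. For $|s|\le a$,
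$$|e^{-\cosh(\kappa(x+is))}|\le e^{-\cos(\kappa a)\cosh(\kappa x)}.$$
Shifting the Fourier contour by $\pm ia$ gives $|\chi_\zeta(t)|\le Ce^{-a|t|}$. Hence $q=\chi_\zeta/\chi_\xi$ is bounded, even and continuous, with $q(0)=1$.

**Bias.** For $x\ge0$, we have $\mathbb P(|\zeta|>x)\le C\exp(-e^{\kappa x}/2)$. By (6) and the choice of $T$, $b(\varphi_T)\le C/m$.

**Variance.** Write $U_T(y)=TU(y/T)$. Since $\widehat U$ is odd and $q$ is even, the exponential in (5) may be replaced by $i\sin(sy/T)$. Using $T|\sin(sy/T)|\le(1+|s|)\min(|y|,T)$, we get
$$|\varphi_T(y)-U_T(y)|\le e_T\min(|y|,T),$$
where
$$e_T=\frac1{2\pi}\int(1+|s|)|\widehat U(s)|\,|q(s/T)-1|\,ds\longrightarrow0$$
by dominated convergence. The Lipschitz constant of $U_T$ does not depend on $T$. So, for $|g|\le B$,
$$|\varphi_T(g+\xi)|\le|U_T(\xi)|+e_T\min(|\xi|,T)+C.$$
By (10),
$$\sqrt{v(\varphi_T)}\le(1+o(1))\sqrt{M((1+\varepsilon)T)}=\big((1+\varepsilon)^{2-\nu}+o(1)\big)\sqrt{V_m}.$$
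Finally, $\operatorname{osc}\varphi_T=O(\log\log m)$. Apply (2) with an arbitrarily small slack parameter. ∎

### F.2 Small Bias Forces Large Variance

**Lemma F.1.** Under Student contamination, suppose bounded maps $\varphi=\varphi_m$ satisfy $b(\varphi)\le m^{-1/5}$. Then $\operatorname{Var}\varphi(\xi)\ge(1-o(1))V_m$.

**Proof.** Put $\ell=\log\log m$ and $u=u_\varphi$. We may restrict to those $m$ for which $\operatorname{Var}\varphi(\xi)\le V_m$. Then $\mathbb E|\varphi(\xi)|\le C\ell$. Fix $\varepsilon\in(0,1)$, and set
$$a=(1-\varepsilon)\gamma,\qquad T=(1-\varepsilon)\frac{2a}\pi\ell.$$

**The mean is analytic in a strip.** For real $x$ and $|s|\le a$,
$$\operatorname{Re}(\gamma^2+(x+is)^2)\ge(1-a^2/\gamma^2)(\gamma^2+x^2),\qquad|\phi_\sigma(x+is)|\le C\phi_\sigma(x).$$
Thus $p$ extends analytically to this strip, with $|p(x+is)|\le Cp(x)$. Since $p(y)\asymp(1+|y|)^{-1-\nu}$, we also have $p(y-x)\le C(1+|x|)^3p(y)$. Consequently $u(z)=\int\varphi(y)p(y-z)\,dy$ is analytic for $|\operatorname{Im}z|<a$, with $|u(z)|\le C\ell(1+|z|)^3$.

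For a sufficiently large constant $C_1$, the function
$$f(z)=\frac{u(z)-z}{C_1\ell\,(z+2i\gamma)^3}$$
is bounded by 1 in the strip and by $m^{-1/5}$ on $[-B,B]$.

**Small bias propagates to $[-T,T]$.** The map $w=\tanh(\pi z/(4a))$ sends the strip to the unit disk and $[-B,B]$ to a slit. Let $H$ be harmonic off the slit, with boundary values 1 on the slit and 0 on the circle. It has a positive minimum on a smaller closed disk, centered at zero, that contains the slit. Comparison with a multiple of $\log(1/|w|)$ on the remaining annulus gives $H(w)\ge c(1-|w|)$ throughout the unit disk.

The maximum principle for $\log|f|$ gives $\log|f(z)|\le-\frac15H(w)\log m$. For real $z=x$, we have $1-|w|\ge e^{-\pi|x|/(2a)}$. Hence, for large $m$,
$$\sup_{|x|\le T}|u(x)-x|\le C\ell^4\exp(-c(\log m)^\varepsilon)\le1.\tag{11}$$

**From the mean to the variance.** Put $\xi_T=\xi\mathbf 1\{|\xi|\le T\}$ and
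$$r(y)=\int_{-T}^Tx\,p(x)p(y-x)\,dx.$$
Then $\int r=0$ and $|r|\le\sup_x|x|p(x)<\infty$. By (11) and Cauchy–Schwarz,
$$M(T)-\sqrt{M(T)}\le\mathbb E[u(\xi)\xi_T]=\int\varphi r\le\Big(\operatorname{Var}\varphi(\xi)\int\frac{r^2}p\Big)^{1/2}.\tag{12}$$

Let $\xi'$ be an independent copy of $\xi$. Exchangeability gives
$$\frac{r(y)}{(p*p)(y)}=\tfrac12\mathbb E[\xi_T+\xi_T'\mid\xi+\xi'=y].$$
By Jensen's inequality, $\int r^2/(p*p)\le M(T)/2$.

As $y\to+\infty$, dominated convergence gives
$$\frac{(p*p)(y)}{p(y)}=2\int_{x<y/2}p(x)\frac{p(y-x)}{p(y)}\,dx\longrightarrow2.$$
The same limit holds at $-\infty$. Outside a fixed compact interval, $p*p\le2(1+\varepsilon)p$. Inside it, $r^2/p$ is bounded uniformly in $T$. Therefore
$$\int\frac{r^2}p\le(1+\varepsilon)M(T)+C.$$
Substitution into (12) gives $\operatorname{Var}\varphi(\xi)\ge(1-o(1))M(T)/(1+\varepsilon)$. Use (10) and let $\varepsilon\to0$. ∎

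### F.3 Proof of Theorem 5.1(i) and (ii)

**Part (ii).** Fix $\delta\in(0,1)$ and take the map from Lemma 4.2. Thm. 4.1(iii) gives $\rho\le C\log m$. So (4) implies $b(\varphi)\le m^{-1/5}$ for large $m$. By Lemma F.1,
$$\rho^2\ge(1-\delta)v(\varphi)\ge(1-\delta)(1-o(1))V_m.$$
Let $\delta\to0$.

**Part (i).** The upper bound follows from (iii), since $\varepsilon$ is arbitrary. For the lower bound, it suffices to consider maps with $R(\varphi)\le3\sqrt{nV_m}$. We may take $\varphi$ odd, because $R$ is convex and $y\mapsto-\varphi(-y)$ has the same risk as $\varphi$.

By (3), $v(\varphi)\le9V_m$ and $b(\varphi)\le3\sqrt{V_m/m}$. Let $\widetilde\varphi=\varphi\mathbf 1\{|\varphi|\le m^{1/4}\}$. For large $m$,
$$b(\widetilde\varphi)\le b(\varphi)+m^{-1/4}\sup_{|g|\le B}\mathbb E\varphi(g+\xi)^2\le m^{-1/5}.$$
Lemma F.1 gives $\widetilde v:=\operatorname{Var}\widetilde\varphi(\xi)\ge(1-o(1))V_m$.

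Take $G=0$. The entries of $\varphi(E)$ are independent and symmetric, so $\mathbb E[\varphi(E)\mid\widetilde\varphi(E)]=\widetilde\varphi(E)$. Jensen's inequality gives $R(\varphi)\ge\mathcal E(\widetilde\varphi(E))$.

Pass to a subsequence on which $m/n$ converges. If the limit is zero, one row gives $\mathcal E(\widetilde\varphi(E))\ge\sqrt{n\widetilde v}$. If it is positive, (MP2) applies to $\widetilde\varphi(E)/\sqrt{\widetilde v}$. In either case,
$$\mathcal E(\widetilde\varphi(E))\ge(1-o(1))\sqrt{\widetilde v}\,(\sqrt m+\sqrt n).\qquad∎$$

### F.4 Proof of Proposition 5.2

Write $u_\tau=u_{S_\tau}$, which is odd.

**Large thresholds.** We have $|S_\tau'|\le1$ and, for $x\ne0$,
$$\tau S_\tau''(x)=-\operatorname{sgn}(x)(2-|x|/\tau)e^{-|x|/\tau}.$$
As $\tau\to\infty$, it follows that $u_\tau'(g)\to1$ and $\tau u_\tau''(g)\to-2\mathbb P(|\xi|<g)$, boundedly on $[0,B]$. Hence there is $\tau_0\ge1$ such that
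$$2u_\tau(B/2)-u_\tau(B)\ge c/\tau\qquad(\tau\ge\tau_0).$$
The Cauchy tail also gives $c\tau\le v(S_\tau)\le C\tau$. For the lower bound, use $g=0$ and the event $\tau\le|\xi|\le2\tau$. For the upper bound, use $|S_\tau(x)|\le\min(|x|,\tau)$.

If $|\beta|<1/2$, then $b(\beta S_\tau)\ge B/2$, because $|u_\tau(B)|\le B$. Otherwise,
$$3b(\beta S_\tau)\ge|\beta|\,|2u_\tau(B/2)-u_\tau(B)|\ge c/\tau,\qquad v(\beta S_\tau)\ge c\tau.$$
Since $\max\{\tau,m/\tau^2\}\ge m^{1/3}$, inequality (3) gives $R(\beta S_\tau)^2\ge cnm^{1/3}$ in both cases.

**Bounded thresholds.** A change of variables gives
$$\widetilde u_\tau(g):=\tau^{-3}u_\tau(g)=\int s^2e^{-|s|}\int_0^1p'(t\tau s-g)\,dt\,ds.$$
This extends to a continuous path in $C[-B,B]$ for $\tau\in[0,\tau_0]$, with $\widetilde u_0=-4p'$.

Each $\widetilde u_\tau$ is bounded and real-analytic on $\mathbb R$. It is positive for $g>0$, because $p$ is even and strictly decreasing on $(0,\infty)$. It is therefore linearly independent of the identity on $[-B,B]$: a linear relation would extend to $\mathbb R$ and contradict boundedness. By compactness, the distance from the identity to the span of $\widetilde u_\tau$ is uniformly positive. Thus $b(\beta S_\tau)\ge c$, and (3) gives $R(\beta S_\tau)\ge c\sqrt{mn}$.

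**Upper bound.** For large $m$, take $\tau=m^{1/3}$ and $\beta=1/u_\tau'(0)$. Since $|u_\tau''|\le2/\tau$, the bias is $O(1/\tau)$. The variance and oscillation are $O(\tau)$. Inequality (2) gives the claim. For bounded $m$, take $\beta=0$. ∎

## G Proofs for Section 6

### G.1 Proof of Lemma 6.1

Write $T=T_N$, $q(z)=z/(z+iT)$ and $\Phi(z)=z(1-q(z)^N)$. Then $\psi_N=\operatorname{Re}\Phi$ on $\mathbb R$, and $\psi_N$ is odd. In the closed upper half-plane,
$$|q|\le\min(1,|z|/T),\qquad|1-q|\le1,\qquad|z(1-q)|\le T,\qquad zq'=q(1-q).$$
It follows that
$$|\Phi(z)|\le\min(2|z|,NT),\qquad|\Phi'(z)-1|\le(N+1)|q(z)|^N.\tag{13}$$

**Bias.** Since $\Phi$ is bounded and analytic, the Poisson formula shows that the mean under Cauchy noise is $\operatorname{Re}\Phi(g+i\gamma_0)$. For $|g|\le B$, we have $|q(g+i\gamma_0)|\le1/e$. The derivative of this mean therefore differs from 1 by at most $(N+1)e^{-N}$.

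For $Z\sim\mathcal N(0,\sigma_0^2)$,
$$\mathbb E|q(g+Z)|^N\le e^{-N}+\mathbb P(|Z|>\sigma\sqrt{2N})\le3e^{-N}.$$
So the derivative of the Gaussian mean differs from 1 by at most $3(N+1)e^{-N}$. Both means vanish at $g=0$. Integrating and mixing proves the bias bound.

**Variance.** By (13), $\psi_N$ is 2-Lipschitz on $[-2B,2B]$. If $|x|>B\ge|g|$, then $|\psi_N(g+x)|+|\psi_N(g)|\le6|x|$. Hence, for every $x$,
$$|\psi_N(g+x)-\psi_N(g)|\le6\min(|x|,NT/3).$$
The Gaussian component contributes at most $36\sigma^2$ to the mean square of this difference.

A Cauchy variable $H$ of scale $\gamma_0$ has density at most $\gamma/(\pi x^2)$. Thus $\mathbb E\min(H^2,s^2)\le4\gamma s/\pi$, and its contribution is at most $48\gamma NT/\pi\le16\gamma NT$. Mixing the two bounds proves the claim. ∎

### G.2 Proof of Theorem 6.2

We insert Lemma 6.1 into the descent argument of [1, App. E]. Let $\mathbb E_k$ denote expectation conditional on the past. The relative bias is at most $1/(4\sqrt m)$, so
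$$\mathbb E_k\|\bar G_k-G_k\|_*\le\sqrt m\Big(\frac{\|G_k\|_F}{4\sqrt m}+\sqrt{\frac{mnv_N}{n_b}}\Big)\le\frac14\|G_k\|_*+m\sqrt{\frac{nv_N}{n_b}}.$$
Norm duality and the triangle inequality give
$$\langle G_k,\operatorname{msign}\bar G_k\rangle\ge\|G_k\|_*-2\|\bar G_k-G_k\|_*.$$
Since $\|\operatorname{msign}\bar G_k\|_F^2\le m$, smoothness yields
$$\mathbb E_kF(X_{k+1})\le F(X_k)-\frac\eta2\|G_k\|_*+2\eta m\sqrt{\frac{nv_N}{n_b}}+\frac{L\eta^2m}2.$$
Take expectations, sum over $k<K$, divide by $\eta K/2$, and substitute the stated value of $\eta$. ∎
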